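# PROXIMAL-POINT INCENTIVES FOR SELFISH PLAYERS IN MONOTONE STOCHASTIC NASH GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed schemes for stochastic Nash games tell each player which step to take, although a selfish player need not comply. We prescribe no steps and instead turn the proximal term into a fee: in period $k$, player $i$ pays $\frac{\theta_k}{2}\|x_i^k-x_i^{k-1}\|^2$. The players share a prior on the unknown costs, privately observe unbiased samples of their own gradients, and minimize discounted cost. We consider *merely monotone* Lipschitz games on compact convex sets, with signals that carry bounded Fisher information about the actions. For nondecreasing, polynomially bounded $\theta_k$, we determine exactly when the fee works. Play approaches the equilibrium set of the true one-shot game in mean square, in every such game, for all discount factors below one and in *every* equilibrium of the dynamic game, if and only if $\theta_k\to\infty$ and $\sum_k\theta_k^{-2}=\infty$. The fees paid then tend to zero. In strictly monotone games, convergence is almost sure when $1/\theta_k$ satisfies the Robbins–Monro conditions. We apply the results to interference pricing in cognitive radio systems.

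***Index Terms*—** Stochastic Nash games, Proximal-point method, Bayesian learning, Repeated games, Cognitive radio

## 1. INTRODUCTION

Secondary users in a cognitive radio system compete for spectrum over fading channels, subject to limits on the interference that they cause to licensed users. Pricing these limits leads to a Nash game and an associated variational inequality [12]. The prices enter linearly, so the mapping is at best merely monotone.

Koshal, Nedić and Shanbhag [10] proposed a stochastic iterative proximal-point method for such games and proved almost sure convergence under strict monotonicity. They also asked why selfish players would follow a gradient scheme at all. They offered two answers: a designer may mandate the updates, or the players may be boundedly rational. Later work reached merely monotone mappings [11] and last-iterate rates (see [9] and its references), but these guarantees also presuppose obedience. Yet a forward-looking player can profit by exploiting opponents who run standard learning rules [3].

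Leaving the players free to optimize does not settle the matter. Bayesian learning leads, under suitable conditions, to equilibria of the *repeated* game [8]. For patient players these include collusive outcomes, even when monitoring is noisy [5, 6]. In nearly zero-sum games with uncertain payoffs, rational players may never approach equilibrium [4]. Wu, Amin and Ozdaglar [15] obtain convergence of Bayesian learning in continuous games, but with a publicly broadcast belief and a prescribed strategy update that is assumed to converge when the belief is fixed.

We show that the proximal term, charged as a fee, overcomes both collusion and cycling. The players may use arbitrary history-dependent strategies and may be arbitrarily patient. The fee schedule uses no knowledge of the game, the prior or the discount factors. Under Assumptions 1 and 2 below, Theorem 1 shows that a schedule forces mean-square convergence of actual play to the equilibrium set in all monotone games exactly when
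$$\theta_k\to\infty\qquad\text{and}\qquad\sum_{k}\theta_k^{-2}=\infty. \tag{1}$$
Theorem 2 obtains, for selfish players in strictly monotone games, the almost sure convergence that [10] obtains for obedient ones.

The effective steplength is $\alpha_k=1/\theta_k$, so (1) reverses the Robbins–Monro requirement $\sum_k\alpha_k^2<\infty$. In stochastic approximation, sampling error adds a term of order $\alpha_k^2$ to the squared distance from equilibrium. A Bayesian player's forecast error is orthogonal to the action that it is about to take. That term therefore disappears, while the proximal damping, also of order $\alpha_k^2$, survives. The main difficulty is that the motive to influence opponents is at first sight as large as this damping. We prove that in equilibrium it is of smaller order.

Several ingredients come from earlier work. Proximal terms are read as costs of moving in [1]. The condition $\sum_k\alpha_k^2=\infty$ is that of Brézis and Lions [2] for the exact deterministic proximal-point method. Bounding incentives by monitoring precision and the variance of continuation costs is an idea of Sugaya and Wolitzky [13]. Dynamic games with fixed adjustment costs are studied in [7], where steady states can differ from the one-shot equilibrium.

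Section 2 sets up the dynamic game and Section 3 contains the convergence theory. Section 4 treats cognitive radio systems and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_X$ for projection onto $X$, and $\|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}$. All spaces are standard Borel and all maps are measurable.

## 2. PROBLEM DESCRIPTION

A state $\omega$ is drawn once from a prior common to $N$ players. In the one-shot game, player $i$ minimizes $f_i(x_i,x_{-i},\omega)$ over $x_i\in K_i\subset\mathbb R^{n_i}$. Typically $f_i$ is an expected cost and $\omega$ specifies the unknown distribution. Suppressing $\omega$, put
$$K=\prod_iK_i,\qquad F(x)=\big(\nabla_{x_i}f_i(x,\omega)\big)_{i=1}^N,$$
and let $X^*$ be the solution set of $\mathrm{VI}(K,F)$.

The game is played repeatedly from a fixed $x^0\in K$. Player $i$ starts with a signal $s_i^0$ that is a function of $\omega$. This signal may include a private random seed, so mixed strategies are covered. In period $k\ge1$ the player chooses
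$$x_i^k=\sigma_i^k(s_i^0,\dots,s_i^{k-1})\in K_i.$$
A profile $s^k$ is then drawn from a distribution $Q_{x^k,\omega}$, and player $i$ observes $s_i^k$. Its cost for the period is
$$c_i^k=f_i(x^k,\omega)+\frac{\theta_k}{2}\|x_i^k-x_i^{k-1}\|^2 .$$

Each player has a discount factor $\delta_i\in[0,1)$. A strategy profile is an *equilibrium* if, for all $i$ and $k$, no change of $(\sigma_i^t)_{t\ge k}$ lowers $\mathbb E\sum_{t\ge k}\delta_i^{t-k}c_i^t$. When all $\delta_i>0$, this is Nash equilibrium of the discounted game, with no refinement. A player with $\delta_i=0$ minimizes each period's expected cost.

**Assumption 1.** *There are constants $D,M,L,G,I$ such that, for every $\omega$:*

*(a) Each $K_i$ is compact and convex, and $\operatorname{diam}K\le D$.*

*(b) Each $f_i$ is $M$-Lipschitz on $K$ and differentiable in $x_i$, with $|f_i|\le M$. The mapping $F$ is monotone and $L$-Lipschitz on $K$.*

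*(c) There are functions $g_i(x_i,s_i)$, not depending on $\omega$, such that under $Q_{x,\omega}$ the vector $g=(g_i)_i$ has mean $F(x)$ and $\mathbb E\|g\|^2\le G^2$.*

*(d) If $\delta_i>0$ and $x,x'\in K$ differ only in block $i$, then*
$$\int\Big(\sqrt{dQ_{x',\omega}}-\sqrt{dQ_{x,\omega}}\Big)^2\le\frac I4\|x_i'-x_i\|^2 .$$

Part (c) is the sampled gradient of stochastic approximation. Part (d) is the Hellinger form of a bound $I$ on Fisher information. It holds, for example, when $s^k$ is $F(x^k)$ plus Gaussian noise with a fixed nonsingular covariance. Signals may be correlated across players and may carry further information.

If all $\delta_i=0$, an equilibrium exists and its play is unique, because each period requires solving a strongly monotone Lipschitz variational inequality in $L^2$ (cf. [14]). If all $\delta_i>0$, the signal sets are countable and $\theta_k$ is polynomially bounded, then pure strategies form compact sets on which the discounted costs are continuous. Glicksberg's theorem then gives a mixed equilibrium. Our results apply to every equilibrium whenever one exists.

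Define $\mathcal F_i^k=\sigma(s_i^0,\dots,s_i^{k-1})$ and $\mathcal G^k=\sigma(\omega,s^1,\dots,s^{k-1})$, and write $\mathbb E_i^k=\mathbb E[\,\cdot\mid\mathcal F_i^k]$. The set $X^*$ is nonempty, compact and convex. We use the merit functions
$$r(x)=\|x-\Pi_K[x-F(x)]\|,\qquad \operatorname{gap}(x)=\max_{y\in K}F(y)^T(x-y).$$
Let $\psi(t)$ be the supremum of $\|\operatorname{dist}(\xi,X^*)\|_{L^2}$ over $K$-valued random variables $\xi$ with $\mathbb E\,r(\xi)^2\le t$.

**Lemma 1.** *Under Assumption 1, $r(x)^2\le4\max\{1,L\}\operatorname{gap}(x)$ on $K$, and $\psi(t)\to0$ as $t\downarrow0$.*

*Proof.* For $z=\Pi_K[x-F(x)]$, the projection inequality gives
$$r(x)^2\le F(x)^T(x-z). \tag{2}$$
For $\eta\in[0,1]$, the point $y=x+\eta(z-x)$ therefore satisfies $F(y)^T(x-y)\ge\eta(1-L\eta)r(x)^2$. Take $\eta=1/(2\max\{1,L\})$.

For $\varepsilon>0$, let $m_\varepsilon(\omega)$ be the infimum of $r^2$ over points of $K$ at distance at least $\varepsilon$ from $X^*$. It is positive by compactness. If $\mathbb E\,r(\xi)^2\le t$, Markov's inequality gives
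$$\mathbb E\operatorname{dist}(\xi,X^*)^2\le\varepsilon^2+D^2\big(\mathbb P(m_\varepsilon\le\sqrt t)+\sqrt t\big).$$
Let $t\downarrow0$ and then $\varepsilon\downarrow0$. $\square$

## 3. PROXIMAL-POINT INCENTIVE SCHEMES

If $\omega$ is known and all $\delta_i=0$, then $x^k$ solves $\mathrm{VI}(K,F+\theta_k(\,\cdot-x^{k-1}))$, which is the classical proximal-point method. In general the play departs from this method through forecast errors, anticipation of future fees, and attempts to influence opponents.

**Assumption 2.** *The sequence $\{\theta_k\}$ is positive, nondecreasing and bounded by a polynomial in $k$.*

In Lemmas 2–6, Assumptions 1 and 2 hold and an equilibrium is fixed. Let $\delta=\max_i\delta_i$. The letter $C$ denotes constants depending only on $N,D,M,L,G,I,\delta$ and $\theta_1$. Define
$$\alpha_k=1/\theta_k,\qquad v^k=x^k-x^{k-1},\qquad a^k=\theta_kv^k,\qquad \tau(j,n)=\sum_{k=j}^n\alpha_k^2,$$
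$$W_i^k=\sum_{t>k}\delta_i^{t-k}c_i^t,\qquad b_i^k=\Big(I\,\mathbb E_i^k\big[\operatorname{Var}(W_i^k\mid\mathcal G^k)\big]\Big)^{1/2},$$
$$\Gamma_i^k=a_i^k+\mathbb E_i^k\big[F_i(x^k)-\delta_ia_i^{k+1}\big].$$
We write $b^k$ and $\Gamma^k$ for the stacked vectors.

### 3.1. Incentives in equilibrium

The first lemma is a first-order condition in which $b_i^k$ bounds the motive to influence the signals.

**Lemma 2.** *Almost surely,*
$$(\Gamma_i^k)^T(x_i^k-y_i)\le b_i^k\|x_i^k-y_i\|\qquad\text{for all }y_i\in K_i. \tag{3}$$

*Proof.* Fix $y_i\in K_i$ and $A\in\mathcal F_i^k$, and put $d=\mathbf 1_A(y_i-x_i^k)$. Let player $i$ use $x_i^k+\eta d$ in period $k$ and keep all later maps $\sigma_i^t$. The estimates below are for $\eta\downarrow0$ with $k$ fixed.

Along a fixed sequence of signals, only $c_i^k$ and the next fee change. The discounted cost changes by
$$\eta\big(F_i(x^k)+a_i^k-\delta_ia_i^{k+1}\big)^Td+O(\eta^2). \tag{4}$$
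If $\delta_i=0$, this is the whole effect.

If $\delta_i>0$, we must also account for the conditional law of $s^k$ given $\mathcal G^k$. Its density with respect to a dominating measure changes from $q$ to $q'$. The conditional law of later signals given $\mathcal G^{k+1}$ is unchanged. By Assumption 1(d), $q$ and $q'$ are $O(\eta)$ apart in total variation, so the expectation of (4) is affected only by $O(\eta^2)$.

Let $\phi(s)$ be the expected value of $W_i^k$ given $\mathcal G^k$ and $s^k=s$, minus $\mathbb E[W_i^k\mid\mathcal G^k]$. The strategies and signal distributions define $\phi$ for every $s$, and Assumption 2 makes it bounded. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\int\phi\,(q'-q)&=2\int\phi\sqrt q\,(\sqrt{q'}-\sqrt q)+\int\phi\,(\sqrt{q'}-\sqrt q)^2\\&\le\eta\|d\|\sqrt{I\operatorname{Var}(W_i^k\mid\mathcal G^k)}+O(\eta^2).\end{aligned}$$
The deviation is unprofitable. Dividing by $\eta$, letting $\eta\downarrow0$ and applying Jensen's inequality, we get $\mathbb E[(\Gamma_i^k)^Td+b_i^k\|d\|]\ge0$. Since $A$ is arbitrary, (3) holds a.s. for this $y_i$. A countable dense subset of $K_i$ completes the proof. $\square$

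**Lemma 3.** *Almost surely, $\|a^k\|\le C$ and $\|b^k\|\le C\alpha_k$ for all $k$. In particular, every fee paid in period $k$ is at most $C\alpha_k$.*

*Proof.* On any event in $\mathcal F_i^k$, player $i$ can stay at $x_i^{k-1}$ forever, at a discounted cost of at most $M/(1-\delta)$. Its equilibrium cost from period $k$ on is at least $\frac{\theta_k}{2}\|v_i^k\|^2-M/(1-\delta)$. As $v_i^k$ is $\mathcal F_i^k$-measurable, it follows that $\theta_k\|v_i^k\|^2\le4M/(1-\delta)$ a.s. Hence $|W_i^k|\le C$ and $b_i^k\le C$ a.s.

Taking $y_i=x_i^{k-1}$ in (3) and using $\|F\|\le G$ now gives
$$\operatorname{ess\,sup}\|a_i^k\|\le C+\delta\operatorname{ess\,sup}\|a_i^{k+1}\|.$$
We have $\|a_i^t\|\le D\theta_t$ and $\delta^t\theta_t\to0$, so iteration yields $\|a_i^k\|\le C$.

For $t\ge k$, the fee $\frac{\alpha_t}2\|a_i^t\|^2$ is thus at most $C\alpha_k$, and $\|x^t-x^k\|\le C(t-k)\alpha_k$. So $W_i^k$ lies within $C\alpha_k$ of the $\mathcal G^k$-measurable variable $\frac{\delta_i}{1-\delta_i}f_i(x^k,\omega)$. This gives $b_i^k\le C\alpha_k$. $\square$

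This bound on $b^k$ suffices for strictly monotone games but not for merely monotone ones. We improve it by showing that velocities change slowly on average, which makes continuation costs nearly predictable.

**Lemma 4.** *For $j\le n$,*
$$\sum_{k=j}^n\mathbb E\|b^k\|^2\le C\big(\alpha_j^2+\alpha_j\tau(j,n)\big).$$

*Proof.* Fix $i$, write $F_i^k=F_i(x^k)$, and let $\langle\cdot,\cdot\rangle$ be the $L^2$ inner product. Put
$$A_k=\mathbb E\|a_i^k\|^2,\qquad \Delta_k=\mathbb E\|a_i^{k+1}-a_i^k\|^2,\qquad B_k=\mathbb E\|\mathbb E_i^kF_i^k\|^2 .$$
These sequences are bounded by $C$. Since (3) holds for all $y_i$ simultaneously, we may use it in period $k$ with $y_i=x_i^{k+1}$ and in period $k+1$ with $y_i=x_i^k$. Add the two inequalities and multiply by $\theta_{k+1}$. By Lemma 3,
$$\langle\Gamma_i^{k+1}-\Gamma_i^k,\,a_i^{k+1}\rangle\le C\alpha_k. \tag{5}$$

The left side is the sum of three terms. The first is
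$$\langle a_i^{k+1}-a_i^k,a_i^{k+1}\rangle=\tfrac12(A_{k+1}-A_k+\Delta_k).$$
For the second, note that $a_i^k$ is $\mathcal F_i^k$-measurable, so $\mathbb E\|a_i^{k+1}-\mathbb E_i^ka_i^{k+1}\|^2\le\Delta_k$. Therefore
$$\delta_i\langle\mathbb E_i^ka_i^{k+1}-\mathbb E_i^{k+1}a_i^{k+2},a_i^{k+1}\rangle\ge\delta_i\Big(A_{k+1}-\Delta_k-\tfrac12(A_{k+1}+A_{k+2}-\Delta_{k+1})\Big).$$
For the third, let $\nu=\mathbb E_i^{k+1}F_i^k-\mathbb E_i^kF_i^k$, which is orthogonal to $a_i^k$. Since $\|F_i^{k+1}-F_i^k\|\le C\alpha_k$,
$$\mathbb E\|\nu\|^2=\mathbb E\|\mathbb E_i^{k+1}F_i^k\|^2-B_k\le B_{k+1}-B_k+C\alpha_k.$$
Young's inequality then gives
$$\begin{aligned}\langle\mathbb E_i^{k+1}F_i^{k+1}-\mathbb E_i^kF_i^k,a_i^{k+1}\rangle&=\langle F_i^{k+1}-F_i^k,a_i^{k+1}\rangle+\langle\nu,a_i^{k+1}-a_i^k\rangle\\&\ge-\frac{1-\delta_i}4\Delta_k-\frac{B_{k+1}-B_k}{1-\delta_i}-C\alpha_k.\end{aligned}$$

Substituting the three estimates in (5), we find
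$$\frac{1-\delta_i}4\Delta_k\le h_k-h_{k+1}+C\alpha_k,\qquad h_k=\frac{A_k-\delta_iA_{k+1}+\delta_i\Delta_k}2-\frac{B_k}{1-\delta_i}.$$
As $|h_k|\le C$ and $\alpha_k$ is nonincreasing, summation by parts gives $\sum_{k=j}^n\alpha_k^2(h_k-h_{k+1})\le C\alpha_j^2$. Now define
$$\kappa_k=\alpha_k\|a^{k+1}-a^k\|+\alpha_k-\alpha_{k+1}.$$
Summing over the players, we obtain
$$\sum_{k=j}^n\mathbb E\kappa_k^2\le C\big(\alpha_j^2+\alpha_j\tau(j,n)\big). \tag{6}$$

From period $m$ to period $m+1$, both $v^m=\alpha_ma^m$ and the fee $\frac{\alpha_m}2\|a_i^m\|^2$ change by at most $C\kappa_m$. Hence, for $t>k$, the cost $c_i^t$ lies within $C(t-k)\sum_{m=k}^{t-1}\kappa_m$ of the $\mathcal G^k$-measurable forecast
$$f_i\big(\Pi_K[x^k+(t-k)v^k],\omega\big)+\tfrac{\alpha_k}2\|a_i^k\|^2.$$
With $\bar\delta=(1+\delta)/2$, it follows that $W_i^k$ lies within $C\sum_{m\ge k}\bar\delta^{m-k}\kappa_m$ of a $\mathcal G^k$-measurable variable. Thus
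$$\mathbb E\|b^k\|^2\le C\sum_{m\ge k}\bar\delta^{m-k}\,\mathbb E\kappa_m^2.$$
Sum over $j\le k\le n$, using (6) for $m\le n$ and $\kappa_m\le C\alpha_j$ for $m>n$. $\square$

### 3.2. Convergence

Define the forecast error and a weighted squared norm by
$$e_i^k=\Gamma_i^k-\big(F_i(x^k)+a_i^k-\delta_ia_i^{k+1}\big),\qquad V(x)=\sum_i(1-\delta_i)\|x_i\|^2.$$
Then $\mathbb E_i^ke_i^k=0$. With $g_i^k=g_i(x_i^k,s_i^k)$, we also have
$$e^k=w^k-\zeta^k, \tag{7}$$
where
$$w^k=g^k-F(x^k),\qquad \zeta_i^k=(g_i^k-\delta_ia_i^{k+1})-\mathbb E_i^k[g_i^k-\delta_ia_i^{k+1}].$$
Here $w^k$ is a martingale difference for $\{\mathcal G^k\}$, and $\zeta_i^k$ is one for $\{\mathcal F_i^k\}$. Their second moments are at most $C$.

**Lemma 5.** *Let $j\le n$ and $\tau=\tau(j,n)$. Let $p$ and $y$ be $K$-valued random variables, with each $y_i$ being $\mathcal F_i^j$-measurable. Then*
$$\begin{aligned}\mathbb E\Big[V(x^n-p)&+\sum_{k=j}^n\alpha_k^2\|a^k\|^2+2\sum_{k=j}^n\alpha_kF(x^k)^T(x^k-p)\Big]\\&\le\mathbb EV(x^j-p)+C\sqrt\tau\,\|p-y\|_{L^2}+C\sqrt{\alpha_j}\,(1+\tau).\end{aligned}\tag{8}$$

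*Proof.* Put $d_i^k=\|x_i^k-p_i\|^2$. We have
$$2\alpha_k(a_i^k)^T(x_i^k-p_i)=d_i^k-d_i^{k-1}+\alpha_k^2\|a_i^k\|^2,$$
$$-2\alpha_k(a_i^{k+1})^T(x_i^k-p_i)\ge d_i^k-d_i^{k+1}-C(\alpha_k-\alpha_{k+1}).$$
Apply (3) at $p_i$, multiply by $2\alpha_k$, and sum over $i$ and $k$. Replacing $d_i^{j-1}$ by $d_i^j$ and $d_i^{n+1}$ by $d_i^n$ costs at most $C\alpha_j$. Almost surely, therefore,
$$\begin{aligned}V(x^n-p)&+\sum_{k=j}^n\alpha_k^2\|a^k\|^2+2\sum_{k=j}^n\alpha_kF(x^k)^T(x^k-p)\\&\le V(x^j-p)+C\alpha_j+2D\sum_{k=j}^n\alpha_k\|b^k\|-2\sum_{k=j}^n\alpha_k(e^k)^T(x^k-p).\end{aligned}\tag{9}$$
By Lemma 4 and the Cauchy–Schwarz inequality, $\sum_{k=j}^n\alpha_k\mathbb E\|b^k\|\le C\sqrt{\alpha_j}(1+\tau)$. For the last sum, $\mathbb E[(e^k)^T(x^k-y)]=0$ because $\mathbb E_i^ke_i^k=0$. What remains is the inner product of $2(p-y)$ with $\sum_{k=j}^n\alpha_ke^k$, and by (7) this sum has $L^2$ norm at most $C\sqrt\tau$. $\square$

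For $2\le j\le n$, set
$$\bar x_{j,n}=\frac{\sum_{k=j}^n\alpha_kx^k}{\sum_{k=j}^n\alpha_k},\qquad u_j=\sup_{k\ge j}\ \min_{1\le m<k}\big(m^{-1/2}+m\alpha_{k-m}\big).$$
If $\alpha_k\to0$, then $u_j\to0$.

**Lemma 6.** *For $2\le j\le n$ and $\tau=\tau(j,n)$,*
$$\mathbb E\operatorname{gap}(\bar x_{j,n})\le C\,\frac{1+\sqrt\tau+\tau\sqrt{\alpha_j}}{\sum_{k=j}^n\alpha_k}, \tag{10}$$
$$\frac1\tau\sum_{k=j}^n\alpha_k^2\,\mathbb E\,r(x^k)^2\le C\Big(\frac{1+\sqrt\tau}\tau+\sqrt{\alpha_j}+u_j^2\Big). \tag{11}$$

*Proof.* Monotonicity gives $F(x^k)^T(x^k-p)\ge F(p)^T(x^k-p)$. For (10), apply (8) with $y=x^j$ and with $p$ a measurable maximizer in the definition of $\operatorname{gap}(\bar x_{j,n})$.

If instead $p\in X^*$, then $F(x^k)^T(x^k-p)\ge0$, and (8) gives
$$\sum_{k=j}^n\alpha_k^2\,\mathbb E\|a^k\|^2\le C\big(1+\sqrt\tau+\tau\sqrt{\alpha_j}\big). \tag{12}$$
The same bound holds with $a^{k+1}$ in place of $a^k$, since this increases the sum by at most $C\alpha_j^2$.

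By (2) and (3), $r(x^k)\le\|F(x^k)-\Gamma^k\|+\|b^k\|$. In mean square, $\mathbb E_i^kF_i(x^k)$ predicts $F_i(x^k)$ at least as well as the mean of $g_i^{k-m},\dots,g_i^{k-1}$. By Lemma 3, that mean has $L^2$ error at most $C(m^{-1/2}+m\alpha_{k-m})$. Thus, for $k\ge j$,
$$\mathbb E\,r(x^k)^2\le C\big(\mathbb E\|a^k\|^2+\mathbb E\|a^{k+1}\|^2+u_j^2+\alpha_j^2\big).$$
Together with (12), this proves (11). $\square$

We can now prove the main result.

**Theorem 1.** *Let $\{\theta_k\}$ satisfy Assumption 2. The following are equivalent.*

*(a) For every game, prior, signal structure and discount factors $\delta_i\in[0,1)$ satisfying Assumption 1, every initial point and every equilibrium,*
$$\mathbb E\operatorname{dist}(x^k,X^*)^2\to0.$$

*(b) $\theta_k\to\infty$ and $\sum_k\theta_k^{-2}=\infty$.*

*Proof.* Assume (b), and put $\rho_k=\|\operatorname{dist}(x^k,X^*)\|_{L^2}$.

*Step 1: stability.* We claim that if $T\ge1$, $2\le j\le n$ and $\tau(j,n)\le2T$, then
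$$\rho_n^2\le C\big(\rho_j+\sqrt T\,\psi(C\alpha_j)+T\sqrt{\alpha_j}\big). \tag{13}$$
Because of the term $\|p-y\|_{L^2}$ in (8), we need a point of $X^*$ that is near the current play and whose components the players almost know. A short average provides one.

Let $l\ge j$ be the first index with $\tau(j,l)\ge1$. Then $\tau(j,l)\le C$ and $\sum_{k=j}^l\alpha_k\ge1/\alpha_j$. Apply (8) with $p=\Pi_{X^*}[x^j]$ and $y=x^j$. Since $\rho_j\le D$,
$$\mathbb E\|x^k-p\|^2\le C(\rho_j+\sqrt{\alpha_j})\qquad(j\le k\le l).$$
This proves (13) if $n\le l$.

If $n>l$, put $\bar x=\bar x_{j,l}$. The last display and convexity give $\mathbb E\|x^l-\bar x\|^2\le C(\rho_j+\sqrt{\alpha_j})$. By (10), $\mathbb E\operatorname{gap}(\bar x)\le C\alpha_j$. Lemma 1 then shows that $p'=\Pi_{X^*}[\bar x]$ satisfies $\|p'-\bar x\|_{L^2}\le\psi(C\alpha_j)$. Each $\bar x_i$ is $\mathcal F_i^l$-measurable, so (8) applies on $[l,n]$ with $(p,y)=(p',\bar x)$. Since $\psi\le D$, this proves (13).

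*Step 2: recurrence.* Fix $T\ge1$. For large $n$, let $j_0$ be the largest index with $\tau(j_0,n)\ge T$. By (b), $j_0\to\infty$ as $n\to\infty$, and eventually $\tau(j_0,n)\le2T$. By (11), for all large $n$ some $j\in[j_0,n]$ has $\mathbb E\,r(x^j)^2\le C/\sqrt T$. Using this $j$ in (13) gives
$$\limsup_{n\to\infty}\rho_n^2\le C\,\psi(C/\sqrt T).$$
The constants do not depend on $T$. Letting $T\to\infty$ proves (a).

For the converse, suppose that (b) fails. Then $\sum_k\alpha_k^2<\infty$ or $\{\theta_k\}$ is bounded.

*Step 3: fast growth permits cycling.* Suppose $\sum_k\alpha_k^2<\infty$. We use the classical rotation example. Let $K=[-1,1]^2$, $f_1=-f_2=x_1x_2$, $\delta_1=\delta_2=0$ and $x^0=(1,0)$. Let the signals be the gradients plus standard Gaussian noise. Here $F(x)=(x_2,-x_1)$ and $X^*=\{0\}$. The deterministic sequence defined by $x^k+\alpha_kF(x^k)=x^{k-1}$ has
$$\|x^k\|^2=\prod_{t\le k}(1+\alpha_t^2)^{-1}.$$
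It stays in $K$ and satisfies each player's optimality condition, so it is an equilibrium. Its norm has a positive limit.

*Step 4: bounded fees permit collusion.* Suppose $\theta_k\le\bar\theta$, and fix any common $\delta\in(0,1)$. We use temporary punishments in the manner of [6]. Let $K=[0,1]^2$, $\gamma=2\bar\theta$, and
$$f_i(x)=\gamma(x_i+x_i^2)-\beta x_{-i},$$
where $\beta$ will be large. The game is strongly monotone, $X^*=\{0\}$, and each player can compute its gradient from its own action. Both observe a bit $s^k$ that equals one with probability $(1+x_1^k+x_2^k)/4$. Assumption 1 holds.

Both players use the action $m_k\in\{0,1\}$, defined as follows. Set $m_1=1$. If $m_k=1$, then $m_{k+1}=s^k$; otherwise $m_{k+1}=1$. Excluding fees, the discounted costs $U_m$ from mode $m$ satisfy
$$U_0=\delta U_1,\qquad U_1=2\gamma-\beta+\delta\big(\tfrac34U_1+\tfrac14U_0\big).$$
Hence $U_0-U_1=(\beta-2\gamma)/(1+\delta/4)$. Discounted fees always lie in $[0,\bar\theta/(1-\delta)]$.

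Suppose that a player chooses $z\in[0,1]$ now and conforms afterwards. In mode 0, the derivative of its expected cost in $z$ is at least $\gamma-2\bar\theta=0$. In mode 1 it is at most
$$3\gamma+2\bar\theta-\frac\delta4\Big(U_0-U_1-\frac{\bar\theta}{1-\delta}\Big),$$
which is negative for large $\beta$. These bounds hold whatever the previous action was. By the one-shot deviation principle, the profile is an equilibrium. It plays $(1,1)$ in at least one of any two consecutive periods, so (a) fails. $\square$

Assumption 1(d) cannot be dropped. In the game of Step 4, let $x^0=(1,1)$ and let actions be observed exactly. Each player uses 1 until the other deviates, and 0 forever after. If $\delta\beta\ge2\gamma$, this is an equilibrium for every fee schedule.

Strict monotonicity allows faster growth of the fees.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $F$ be strictly monotone for every $\omega$, so that $X^*=\{x^*\}$. If $\theta_k\to\infty$ and $\sum_k\theta_k^{-1}=\infty$, then $x^k\to x^*$ in mean square in every equilibrium. If also $\sum_k\theta_k^{-2}<\infty$, then $x^k\to x^*$ almost surely.*

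*Proof.* If $\sum_k\alpha_k^2=\infty$, Theorem 1 applies. Otherwise $\sum_k\alpha_k\|b^k\|<\infty$ a.s. by Lemma 3. By (7), the partial sums of $\sum_k\alpha_ke^k$ and of $\sum_k\alpha_k(e^k)^Tx^k$ are finite sums of $L^2$-bounded martingales, so both series converge a.s. Taking $p=x^*$ in (9), we obtain for all $n\ge j$
$$V(x^n-x^*)+2\sum_{k=j}^n\alpha_kF(x^k)^T(x^k-x^*)\le V(x^j-x^*)+\varepsilon_j,$$
where $\varepsilon_j\to0$ a.s. The summands are nonnegative and $\sum_k\alpha_k=\infty$, so $F(x^k)^T(x^k-x^*)\to0$ along a subsequence. By compactness and strict monotonicity, this subsequence converges to $x^*$. Taking $j$ along it shows that $x^n\to x^*$ a.s. Mean-square convergence follows because $K$ is bounded. $\square$

The schedule $\theta_k=k^\chi$ satisfies (1) exactly when $0<\chi\le1/2$. The choice $\chi=1/3$ balances the error terms in Lemma 6.

**Corollary 1.** *Under Assumption 1 and with $\theta_k=k^{1/3}$, every equilibrium satisfies, for $n\ge2$,*
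$$\mathbb E\operatorname{gap}(\bar x_{n,2n})\le Cn^{-1/2},\qquad\frac1n\sum_{k=n}^{2n}\mathbb E\,r(x^k)^2\le Cn^{-1/6}.$$

*Proof.* The sums $\tau(n,2n)$ and $\sum_{k=n}^{2n}\alpha_k$ have orders $n^{1/3}$ and $n^{2/3}$. Choosing $m$ of order $k^{2/9}$ gives $u_n^2\le Cn^{-2/9}$. Substitute in (10) and (11). $\square$

The constants do not depend on the prior or on the equilibrium. The first bound has the usual $n^{-1/2}$ order of prescribed stochastic approximation schemes.

## 4. COGNITIVE RADIO SYSTEMS

We consider a version of the model in [10] with per-carrier interference limits $P^c$ and a fluctuating background. There are $N$ secondary users and a price setter, who is player 0. User $i$ chooses powers $p_i=(p_i^c)_c\ge0$ in a compact convex set. The price setter chooses $\lambda^c\in[0,\bar\lambda]$ on each carrier $c$.

The state $\omega$ lists the unknown mean power gains $\bar H_{ij}^c\le\bar H$ from transmitter $j$ to receiver $i$, where receiver 0 is the primary receiver. In each period the gains $H_{ij}^c$ are independent exponential variables with these means. Receiver $i$ measures
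$$Z_i^c=J_i^c+\sum_{j\ge1,\ j\ne i}H_{ij}^cp_j^c .$$
The background powers $J_i^c$ are independent of each other and of the gains. Their common known law is bounded away from zero and has finite variance and finite Fisher information $\iota$ for location. A positive constant plus a gamma variable of shape greater than two is an example. The costs are
$$f_i=\sum_c\mathbb E\Big[\lambda^cH_{0i}^cp_i^c-\log\Big(1+\frac{H_{ii}^cp_i^c}{Z_i^c}\Big)\,\Big|\,\omega\Big],\qquad f_0=\sum_c\lambda^c\Big(P^c-\sum_j\bar H_{0j}^cp_j^c\Big).$$

After each period, user $i$ observes $(H_{ii}^c,H_{0i}^c,Z_i^c,\lambda^c)_c$ and the price setter observes $(Z_0^c)_c$. Assumption 1(c) holds with
$$g_i^c=\lambda^cH_{0i}^c-\frac{H_{ii}^c}{Z_i^c+H_{ii}^cp_i^c},\qquad g_0^c=P^c-Z_0^c+\mathbb EJ_0^c.$$

We take $\delta_0=0$, so exact broadcast of the prices is permitted. Given the gains, changing $p_i$ by $d$ shifts $Z_j^c$ by $H_{ji}^cd^c$ for each $j\ne i$. Squared Hellinger distance is subadditive over independent coordinates and does not increase when variables are discarded. Hence Assumption 1(d) holds with $I=2\iota N\bar H^2$. The boundedness and Lipschitz conditions follow from the bounded moments of the gains and the lower bound on $J_i^c$.

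Suppose that the negative gradient map of the expected rates is monotone for every $\omega$. The price terms are skew-symmetric, so the joint mapping in $(p,\lambda)$ is monotone. Under any schedule satisfying Assumption 2 and (1), Theorem 1 shows that in every equilibrium the powers and prices approach the equilibrium set of the one-shot game in mean square, however patient the secondary users are. Every point of this set whose prices are below the cap satisfies the interference limits. The strict monotonicity and the price regularization used in [10] are not needed.

## 5. CONCLUDING REMARKS

In monotone games with sampled gradients and noisy monitoring, a growing quadratic fee can replace a prescribed algorithm. Among nondecreasing, polynomially bounded schedules, the fee parameter must tend to infinity to exclude collusion. It must also satisfy $\sum_k\theta_k^{-2}=\infty$ to exclude cycling. Together these two conditions are sufficient.

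The analysis assumes a common prior and exact optimization, and it requires that the fee be enforceable or be a physical cost of reconfiguration. For merely monotone games we have proved mean-square convergence to the equilibrium set. Almost sure convergence in that case remains open, as does convergence to a single point when equilibria are not unique.
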